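# Near-Optimal Scaled Regret on Every Interval for Semi-bandit Combinatorial Optimization with an Approximation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** We study adversarial online combinatorial optimization with semi-bandit feedback when the offline problem can only be solved approximately. For problems with an FPTAS, Yang, Chen, Zhang, and Sun obtained a $(1+\varepsilon)$-scaled regret of order $T^{2/3}$ over $T$ rounds. We give an algorithm that works with any $\alpha$-approximation oracle and competes with the best action of *every time interval*. Against an adaptive adversary, its expected $(1+\varepsilon)\alpha$-scaled regret on each interval is $\widetilde O(d/\varepsilon)$, where $d$ is the number of base arms. This bound is independent of $T$, of $\alpha$, and of the size of the actions. With additional logarithmic factors, it holds for all intervals simultaneously with high probability. For problems with an FPTAS, the bound is optimal up to logarithmic factors, even among computationally unbounded algorithms.

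**Keywords** online learning, semi-bandit, approximation oracle, scaled regret, interval regret

## 1 Introduction

### 1.1 Background

Many planning tasks require a combinatorial decision before its cost is known. In the adversarial semi-bandit model, a player repeatedly selects a feasible set of at most $m$ out of $d$ base arms. The player pays the sum of their losses and sees only those losses.

When the offline problem is NP-hard, it is natural to compare the player with $\gamma$ times the best loss in hindsight. The excess is called the $\gamma$-scaled regret. Yang et al. [1] proved that a perturbed-leader algorithm has $(1+\varepsilon)$-scaled regret $O((mdT)^{2/3})$ if it calls an FPTAS with ratio $1+\varepsilon/(2T)$. They asked for a $\sqrt T$ rate and for a treatment of general approximation ratios.

A bound on the whole horizon has a further weakness, whatever its rate. If the environment changes, every fixed action may be poor overall, and the bound allows the player to do badly for long stretches. One would prefer a guarantee on every interval. For ordinary regret, bandit feedback rules out square-root bounds on all intervals, even with two arms [2]. We determine, up to logarithmic factors, what is possible for $(1+\varepsilon)$-scaled regret.

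### 1.2 Our Contribution

Our algorithm runs several learning rates at once and restarts them on a clock driven by the oracle. The results are as follows.

- For any $\alpha$-approximation oracle and any $\varepsilon\in(0,2]$, the expected $(1+\varepsilon)\alpha$-scaled regret on every interval is
$$O\!\left(\frac d\varepsilon\log^2\frac4\varepsilon\,\log^2\frac{4d}\varepsilon\right).$$
The algorithm does not need $T$, and the oracle receives only nonnegative inputs. For an FPTAS and the interval $[1,T]$, this replaces the bound $O((mdT)^{2/3})$ of [1] by $\widetilde O(d/\varepsilon)$, using ratio $1+\varepsilon/4$.
- A high-probability version covers all intervals at once. The player therefore competes with every sequence of actions, paying $\widetilde O(d/\varepsilon)$ per constant segment, without knowing the number of segments.
- Every algorithm has $(1+\varepsilon)$-scaled regret $\Omega(d/\varepsilon)$ on some interval in the worst case. A term $\Omega(d)$ is unavoidable at every scaling factor.
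- For the bound in expectation, the work per round is polynomial in $d$ and $1/\varepsilon$. Another parameter choice needs asymptotically at most one oracle call per round on average, and its scaled regret is still independent of $T$.

### 1.3 Related Work

For adversarial semi-bandits, Audibert et al. [3] showed that the minimax regret is $\Theta(\sqrt{mdT})$ when $T\ge d\ge 2m$. Neu and Bartók [4] gave an efficient algorithm based on an exact oracle. Neu [5] and Wei and Luo [6] obtained bounds that improve when the best action has small loss. These results concern a fixed action on the whole horizon.

The closest earlier guarantees are due to Lykouris et al. [7], who build on [8, 9]. They prove high-probability scaled regret bounds for semi-bandits on the whole horizon. They also show that a multiplicative slack allows one to track explicitly listed arms without knowing the number of switches. Their general reduction has a $1/\varepsilon^2$ dependence, while their $1/\varepsilon$ bounds use exponential weights on listed arms or a perturbed leader with exact optimization. Auer et al. [10] track a known number of switches, and Lu et al. [11] obtain interval bounds by allowing a second query per round. To our knowledge, an $\widetilde O(d/\varepsilon)$ interval bound for general combinatorial action sets is new even with an exact oracle.

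Kakade et al. [12] gave a general reduction from online linear optimization to approximation algorithms. Garber [13] and Hazan et al. [14] reduced its oracle complexity. The $\alpha$-scaled regret in this line of work is $O(\sqrt T)$ with full information and $O(T^{2/3})$ with bandit feedback. Chen et al. [15] treat non-stationary stochastic semi-bandits. Quinn and Aggarwal [16] recently obtained horizon-independent bounds at reduced approximation factors for bandit reward maximization against a fixed action.

Several ingredients of our method come from earlier work. We credit them where they appear in Section 3.

## 2 Problem Statement and Preliminaries

The action set is a nonempty family $\mathcal S\subseteq\{0,1\}^d$ with $\|\boldsymbol v\|_1\le m$ for all $\boldsymbol v\in\mathcal S$, where $1\le m\le d$. In round $t=1,\dots,T$, the adversary chooses $\boldsymbol\ell_t\in[0,1]^d$, possibly depending on all earlier rounds. The player draws $\boldsymbol V_t\in\mathcal S$, pays $\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t$, and observes $\ell_{t,i}$ whenever $V_{t,i}=1$. We write $\mathcal F_{t-1}$ for the sigma-algebra generated by the first $t-1$ rounds together with $\boldsymbol\ell_t$.

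For an interval $I$ of rounds and a factor $\gamma\ge1$, define
$$\mathrm{Loss}_I=\sum_{t\in I}\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t,\qquad L_I^*=\min_{\boldsymbol v\in\mathcal S}\sum_{t\in I}\boldsymbol v^{\mathsf T}\boldsymbol\ell_t,\qquad R_I^\gamma=\mathrm{Loss}_I-\gamma L_I^*.$$
The minimum is taken on the realized losses. In [1] it is taken outside the expectation, so the scaled regret studied there is at most $\mathbb E[R^\gamma_{[1,T]}]$.

For example, suppose a buyer must choose suppliers every day to meet a fixed demand, and learns only the prices of the chosen suppliers. A bound on every $R_I^\gamma$ compares the buyer with the best purchasing plan of each season, wherever the seasons begin and end.

The player accesses $\mathcal S$ through a deterministic *$\alpha$-approximation oracle* $\mathcal O$, where $\alpha\ge1$. For every $\boldsymbol c\in[0,\infty)^d$, it returns $\mathcal O(\boldsymbol c)\in\mathcal S$ with
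$$\boldsymbol c^{\mathsf T}\mathcal O(\boldsymbol c)\le\alpha\min_{\boldsymbol v\in\mathcal S}\boldsymbol c^{\mathsf T}\boldsymbol v.$$
An FPTAS provides such an oracle for every $\alpha>1$, in time polynomial in the input size and $1/(\alpha-1)$. We count oracle calls and elementary operations on real numbers.

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever reaches $a>0$ with probability at most $1/a$.

**Notation remark** Vectors are bold, and inequalities between vectors hold coordinatewise. The notation $\widetilde O$ hides polylogarithmic factors. These involve $T$ only in high-probability bounds or when $\varepsilon$ is tuned to $T$.

## 3 Our Algorithm

The inputs are $\varepsilon\in(0,2]$, an integer $\Lambda\ge4$, and the oracle with its ratio $\alpha$. Set
$$K=\left\lceil\log_2\frac{32}\varepsilon\right\rceil,\qquad \theta=2^{-K},\qquad \beta=\alpha e^{5\theta},$$
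$$n=2\left\lceil\log_2\frac{8(K+1)d\Lambda}{\theta^2}\right\rceil,\qquad B=\frac{2(K+1)dn\Lambda}{\theta}.$$
There are *levels* $k=0,\dots,K$. Level $k$ has learning rate $\eta_k=2^{-k}/\Lambda$ and period $\tau_k=2^kB$. Note that $K\ge4$, that $\theta\le\varepsilon/32\le1/16$, and that $B\ge m$ is an integer. Since $2^{n/2}\ge n$, we also have
$$2^{n-2}\ge B/\theta=\tau_K. \tag{1}$$

Each level $k$ keeps an *account* for each arm $i$. It consists of a balance $z_{k,i}$ and an integer counter $j_{k,i}$. The account is *open* if $j_{k,i}<n$, and *closed* otherwise. The accounts determine a vector $\boldsymbol y$ of *capacities*:
$$y_{k,i}=\begin{cases}1/(\eta_kz_{k,i})&\text{if account }(k,i)\text{ is open},\\0&\text{otherwise},\end{cases}\qquad y_i=\sum_{k=0}^Ky_{k,i}. \tag{2}$$

Capacities limit how often arms may be played. An *answer for $\boldsymbol y$* is one of the following two objects.

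- A *mixture* is a distribution $p$ on $\mathcal S$ with $\mathbb E_{\boldsymbol V\sim p}[\boldsymbol V]\le\beta\boldsymbol y$.
- A *cut* is a vector $\boldsymbol c\ge\boldsymbol 0$ such that $\boldsymbol c^{\mathsf T}\boldsymbol v\ge1$ for all $\boldsymbol v\in\mathcal S$, $\boldsymbol c^{\mathsf T}\boldsymbol y\le1$, and $c_i=0$ whenever $y_i\ge1$.

Given a mixture, Algorithm 1 plays from it and lowers the capacities of arms that incur loss. Given a cut, it raises capacities and advances a clock by one *tick*. Level $k$ restarts every $\tau_k$ ticks.

---

**Algorithm 1** Summed capacities with an oracle-driven clock

Initialize the clock to $0$, all balances to $1$, and all counters to $0$. Throughout, $\boldsymbol y$ is given by (2). In each round $t$:

1. If the stored answer is missing or is not an answer for the current $\boldsymbol y$, replace it by the output of Algorithm 2 on $\boldsymbol y$.
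2. **Tick.** If the stored answer is a cut $\boldsymbol c$:
   - For every open account, set $z_{k,i}\leftarrow z_{k,i}\exp(-c_i/z_{k,i})$.
   - Increase the clock by $1$.
   - For every $k$ such that $\tau_k$ divides the clock, *reset* level $k$: set $z_{k,i}=1$ and $j_{k,i}=0$ for all $i$.
   - Go back to line 1.
3. **Play.** The stored answer is now a mixture $p$. Play $\boldsymbol V_t\sim p$. Let $\widehat\ell_{t,i}=V_{t,i}\ell_{t,i}/y_i$, with $\widehat\ell_{t,i}=0$ if $y_i=0$. Then, for every open account:
   - Set $z_{k,i}\leftarrow z_{k,i}\exp(\widehat\ell_{t,i}/z_{k,i})$.
   - If now $z_{k,i}\ge2^{j_{k,i}+1}$, halve $z_{k,i}$ and increase $j_{k,i}$ by $1$.

---

The balance update is a multiplicative form of the log-barrier update in [6, 9]. Dividing by a proxy for the sampling probability resembles implicit exploration [17], and closing accounts is a form of freezing [7, 8]. Halving creates a negative term that absorbs random fluctuations, as increasing learning rates do in [18]. Dyadic restarts are standard with full information [2], where data-dependent intervals have also been used [19].

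The new point is how the levels cooperate. They add their capacities and share every observation and every cut. No master algorithm has to estimate which level is performing best, and each level separately relates the common clock to the loss of every action.

Algorithm 2 computes an answer. It is a separation-or-decomposition routine in the spirit of [13, 14, 20], implemented with the packing method of Garg and Könemann [21].

---

**Algorithm 2** Finding a mixture or a cut for $\boldsymbol y$

Let $\boldsymbol x=e^\theta\boldsymbol y$, $P=\{i:0<x_i<1\}$, and $H=\ln(2d)/\theta^2$. Start with $r_i=0$ for $i\in P$ and an empty list. Repeat:

1. Let $\Phi=\sum_{i\in P}e^{\theta r_i}$. Set $c_i=e^{\theta r_i}/(x_i\Phi)$ for $i\in P$, $c_i=\alpha$ if $x_i=0$, and $c_i=0$ if $x_i\ge1$.
2. Let $\boldsymbol U=\mathcal O(\boldsymbol c)$. If $\boldsymbol c^{\mathsf T}\boldsymbol U\ge\alpha$, return $\boldsymbol c$.
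3. If $\boldsymbol U$ contains no arm of $P$, return the point mass at $\boldsymbol U$.
4. Let $\mu=\min\{x_i:i\in P,\ U_i=1\}$. Append $\boldsymbol U$ to the list with weight $\mu$. For each $i\in P$, add $\mu U_i/x_i$ to $r_i$.
5. If $\max_{i\in P}r_i\ge H$, return the list with its weights normalized.

---

## 4 Theoretical Analysis

Throughout this section, let
$$A=7KB,\qquad \delta=dn\,e^{-\Lambda/4},\qquad Q=1+d\ln(2d)/\theta^2.$$
Our main result is the following.

**Theorem 1.** *For every action set, every $\alpha$-approximation oracle, and every adaptive adversary, Algorithm 1 has these guarantees.*

*(a) If $\delta\le\theta$, then $\mathbb E\big[R_I^{(1+\varepsilon)\alpha}\big]\le A$ for every interval $I$.*

*(b) With probability at least $1-4KT\delta$, we have $R_I^{(1+\varepsilon)\alpha}\le A$ for all intervals $I\subseteq[1,T]$ simultaneously.*

*In particular, some $\Lambda=O(\log(4d/\varepsilon))$ satisfies the condition in (a) and gives*
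$$A=O\!\left(\frac d\varepsilon\log^2\frac4\varepsilon\,\log^2\frac{4d}\varepsilon\right).$$
*For any $\rho\in(0,1)$, some $\Lambda=O(\log(4dT/(\varepsilon\rho)))$ makes the probability in (b) at least $1-\rho$ and gives*
$$A=O\!\left(\frac d\varepsilon\log^2\frac4\varepsilon\,\log^2\frac{4dT}{\varepsilon\rho}\right).$$

Adding these bounds over intervals handles changing comparators. We say that $\boldsymbol v_1,\dots,\boldsymbol v_T\in\mathcal S$ has $s$ *segments* if it changes $s-1$ times.

**Corollary 1.** *On the event of Theorem 1(b), for every $s$ and every sequence with $s$ segments,*
$$\sum_{t=1}^T\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t\le(1+\varepsilon)\alpha\sum_{t=1}^T\boldsymbol v_t^{\mathsf T}\boldsymbol\ell_t+sA.$$
*If the problem has an FPTAS, the factor $(1+\varepsilon)\alpha$ can be replaced by $1+\varepsilon$, here and in Theorem 1, without changing the order of $A$. In that case, given $s$ and $L>0$, one can also achieve ordinary regret $\widetilde O(\sqrt{sdL}+sd)$ with high probability against all sequences with at most $s$ segments and total loss at most $L$.*

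Taking $s=1$ and $L=mT$ gives ordinary regret $\widetilde O(\sqrt{mdT})$; when $mT<d$, the trivial bound $mT$ suffices. Thus the $T^{2/3}$ rate of [1] is also improved when its parameter $\varepsilon$ is arbitrarily small.

The next theorem bounds the computational cost. Increasing $\Lambda$ trades regret for oracle calls.

**Theorem 2.** *Each round of Algorithm 1 makes at most $(B+1)Q$ oracle calls and $\mathrm{poly}(d,1/\varepsilon,\Lambda)$ other operations. If $\delta\le\theta$, the expected total number of calls is*
$$O\!\left(\frac{\alpha d\log(2d)}{\varepsilon^3\Lambda}\,\mathbb E\big[L^*_{[1,T]}\big]\right)+\widetilde O\!\left(\frac{d^2}{\varepsilon^4}\right).$$
*In particular, one choice of $\Lambda$, independent of $T$, gives at most $T+\widetilde O(d^2/\varepsilon^4)$ expected calls and Theorem 1(a) with $A=\widetilde O(\alpha md^2/\varepsilon^4)$.*

Finally, the order $d/\varepsilon$ cannot be improved at scaling factor $1+\varepsilon$.

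**Theorem 3.** *Let $\mathcal S$ consist of the $d\ge2$ unit vectors, let $\varepsilon>0$, and let $T\ge d\max\{1,\varepsilon^{-2}\}$. For every algorithm, there are a fixed loss sequence and an interval $I$ such that*
$$\mathbb E\big[R_I^{1+\varepsilon}\big]\ge(d-1)\max\left\{\frac12,\frac1{96\varepsilon}\right\}.$$

### 4.1 Technical Lemmas

The analysis compares both the player and the best action with the clock. Lemmas 1 and 2 show that the algorithm is well defined. Lemma 3 bounds the player's loss by the number of ticks. Lemmas 4–6 bound the number of ticks by the loss of the best action.

A *step* is a tick or a play. A *block* of level $k$ consists of the steps from one reset of that level to the next, or to the end of the game. Initialization starts the first block of every level. A tick that triggers a reset belongs to the old block, so a completed block has exactly $\tau_k$ ticks. The state at the end of a block always means the state before the reset.

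For a sequence $J$ of consecutive steps, let $N_J$ be its number of ticks and let $\boldsymbol L_J$ be the sum of $\boldsymbol\ell_t$ over its plays. We identify an interval of rounds with the steps made in those rounds.

The first lemma shows that an answer can be found quickly and survives small changes of the capacities.

**Lemma 1.** *Algorithm 2 makes at most $Q$ oracle calls. Its output is an answer for every $\boldsymbol y'$ with $e^{-\theta}\boldsymbol y\le\boldsymbol y'\le e^\theta\boldsymbol y$.*

*Proof.* Each execution of line 4 raises some $r_i$ by exactly $1$ and lowers none. At the start of every iteration, $\sum_{i\in P}r_i<dH$. Hence there are at most $1+dH=Q$ iterations.

Note that $\boldsymbol y'\le\boldsymbol x\le e^{2\theta}\boldsymbol y'$. Suppose $\boldsymbol c$ is returned. The oracle guarantee gives $\boldsymbol c^{\mathsf T}\boldsymbol v\ge\boldsymbol c^{\mathsf T}\boldsymbol U/\alpha\ge1$ for all $\boldsymbol v\in\mathcal S$. Also $\boldsymbol c^{\mathsf T}\boldsymbol y'\le\boldsymbol c^{\mathsf T}\boldsymbol x\le1$. If $y_i'\ge1$, then $x_i\ge1$ and $c_i=0$. So $\boldsymbol c$ is a cut for $\boldsymbol y'$.

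Suppose instead that a distribution with mean $\boldsymbol q$ is returned. It suffices to prove $q_i\le\alpha e^{3\theta}x_i$ for all $i$. This is trivial if $x_i\ge1$. If $x_i=0$, then $q_i=0$, because every action that passes line 2 has $\boldsymbol c^{\mathsf T}\boldsymbol U<\alpha=c_i$. A return from line 3 has $q_i=0$ on $P$.

It remains to consider $i\in P$ and a return from line 5. For $a\in[0,1]$, convexity gives $e^{\theta a}\le1+\theta(1+\theta)a$. All increments in line 4 lie in $[0,1]$, so that line multiplies $\Phi$ by at most
$$1+\theta(1+\theta)\mu\,\boldsymbol c^{\mathsf T}\boldsymbol U\le\exp\big(\theta(1+\theta)\alpha\mu\big).$$
Let $W$ be the final total weight and $r^*=\max_ir_i\ge H$. Then
$$\theta r^*\le\ln d+\theta(1+\theta)\alpha W\le\theta^2r^*+\theta(1+\theta)\alpha W.$$
Therefore $q_i=x_ir_i/W\le\alpha\frac{1+\theta}{1-\theta}x_i\le\alpha e^{3\theta}x_i$. □

The next lemma collects the invariants of the accounts.

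**Lemma 2.** *For an open account, the exponents used in a tick and in a play satisfy, respectively,*
$$\frac{c_i}{z_{k,i}}=\eta_ky_{k,i}c_i\le\eta_k,\qquad \frac{\widehat\ell_{t,i}}{z_{k,i}}=\eta_ky_{k,i}\widehat\ell_{t,i}\le\eta_kV_{t,i}\ell_{t,i}. \tag{3}$$
*Before and after each step, every account satisfies $1\le z_{k,i}<2^{j_{k,i}+1}$. Each round contains at most $B$ ticks, and at most one of them triggers resets.*

*Proof.* Equation (3) follows from (2), $y_{k,i}\le y_i$, and $\boldsymbol c^{\mathsf T}\boldsymbol y\le1$.

The bounds on the balance hold at the start of a block. A tick can only lower the balance, and does so only if the account is open and $c_i>0$. In that case $y_i<1$, so $z_{k,i}>1/\eta_k\ge4$. The new balance then exceeds $4e^{-1/4}>1$. A play multiplies the balance by a factor in $[1,e^{1/4}]$. If a halving follows at counter value $j$, the new balance lies in $[2^j,2^{j+1})$. Thus the bounds are preserved.

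Every $B$-th tick resets level $0$, and no other tick resets any level. After such a reset, $y_i\ge1/\eta_0\ge1$ for all $i$. A cut would then have to be zero, which is impossible because $\mathcal S$ is nonempty. The next step is therefore a play. □

We can now bound the player's loss. This bound holds on every run.

**Lemma 3.** *For every interval $I$, we have $\mathrm{Loss}_I\le(1+\theta)N_I+B$.*

*Proof.* Let $\phi_{k,i}=\ln(2^{j_{k,i}}z_{k,i})$ and $\Psi=\sum_{k,i}\phi_{k,i}/\eta_k$. Halving leaves $\phi_{k,i}$ unchanged. By Lemma 2 and $j_{k,i}\le n$,
$$0\le\phi_{k,i}\le(2n+1)\ln2\le2n.$$

By (3), a play raises $\Psi$ by exactly $\sum_iy_i\widehat\ell_{t,i}=\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t$. Here we use that an arm of capacity zero is never played. A tick, apart from its resets, lowers $\Psi$ by $\boldsymbol c^{\mathsf T}\boldsymbol y\le1$. Hence the total change of $\Psi$ during $I$, excluding resets, is at least $\mathrm{Loss}_I-N_I$.

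Each block of level $k$ contributes at most $2dn/\eta_k$ to this change, and at most $N_I/\tau_k+2$ such blocks meet $I$. Since $\eta_k\tau_k=B/\Lambda$,
$$\mathrm{Loss}_I-N_I\le\sum_{k=0}^K\left(\frac{N_I}{\tau_k}+2\right)\frac{2dn}{\eta_k}\le\frac{2(K+1)dn\Lambda}{B}N_I+\frac{8dn\Lambda}\theta\le\theta N_I+B.$$
□

We next control the loss estimates. Let $J$ be a prefix of a block of level $k$. Let $\widehat L_{J,i}$ be the sum of $\widehat\ell_{t,i}$ over the plays in $J$ that begin with account $(k,i)$ open. Let $j_{J,i}$ be the counter of that account at the end of $J$. Call the block *good* if, for all its prefixes $J$ and all arms $i$,
$$\widehat L_{J,i}\le(1+2^{-k})\beta L_{J,i}+2^{j_{J,i}-1}. \tag{4}$$
Otherwise call it *bad*.

**Lemma 4.** *Conditionally on the history at its start, a block is bad with probability at most $\delta$.*

*Proof.* Let the block have level $k$, and put $\kappa=2^{-k}$. Fix an arm $i$ and $h\in\{0,\dots,n-1\}$. Call round $t$ *counted* if its play belongs to the block and $j_{k,i}\le h$ just before that play. The ticks of round $t$ are determined by earlier rounds, so this event is $\mathcal F_{t-1}$-measurable.

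In a counted round, Lemma 2 gives $0\le\widehat\ell_{t,i}\le b$, where $b=\eta_k2^{h+1}$. The definition of a mixture gives $\mathbb E[\widehat\ell_{t,i}\mid\mathcal F_{t-1}]\le\beta\ell_{t,i}$. Put $\lambda=\kappa/b=\Lambda/2^{h+1}$. By convexity and $e^\kappa-1\le\kappa(1+\kappa)$,
$$\mathbb E\big[e^{\lambda\widehat\ell_{t,i}}\mid\mathcal F_{t-1}\big]\le1+\frac{e^\kappa-1}b\,\beta\ell_{t,i}\le e^{\lambda(1+\kappa)\beta\ell_{t,i}}.$$
Thus, from the start of the block,
$$\exp\Bigg(\lambda\sum_{u\le t,\ u\text{ counted}}\big(\widehat\ell_{u,i}-(1+\kappa)\beta\ell_{u,i}\big)\Bigg)$$
is a nonnegative supermartingale with initial value $1$. By Ville's inequality, with conditional probability at least $1-e^{-\Lambda/4}$, the sum never exceeds $\Lambda/(4\lambda)=2^{h-1}$.

Take a union bound over the $dn$ pairs $(i,h)$. For a given prefix $J$ and arm $i$, choose $h=\min\{j_{J,i},n-1\}$. The counted plays of $J$ are then exactly those included in $\widehat L_{J,i}$. Since losses are nonnegative, (4) follows. □

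The following lemma is the key estimate. Level $k$ has relative error about $2^{-k}$ and runs for $2^kB$ ticks. Its additive error is therefore $O(B)$, whatever $k$ is.

**Lemma 5.** *If $J$ is a prefix of a good block of any level, then for every $\boldsymbol v\in\mathcal S$,*
$$N_J\le\beta\,\boldsymbol v^{\mathsf T}\boldsymbol L_J+3B.$$

*Proof.* Let the level be $k$. Write $\kappa=2^{-k}$ and $\eta=\eta_k\le\kappa/4$. Let $C_i$ be the sum of $c_i$ over the ticks of $J$ during which account $(k,i)$ is open.

For $a\in[0,\eta]$, we have $e^a-1\le(1+\eta)a$ and $1-e^{-a}\ge(1-\eta)a$. By (3), a play adds at most $(1+\eta)\widehat\ell_{t,i}$ to an open balance, and a tick removes at least $(1-\eta)c_i$. A halving at counter value $h$ removes at least $2^h$. The balance starts at $1$ and ends at $1$ or more, so
$$(1-\eta)C_i+2^{j_{J,i}}-1\le(1+\eta)\widehat L_{J,i}.$$
Substituting (4) and using $(1+\eta)/2\le3/4$ gives
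$$(1-\eta)C_i+2^{j_{J,i}-2}\le1+(1+\eta)(1+\kappa)\beta L_{J,i}. \tag{5}$$

Sum (5) over the arms of $\boldsymbol v$. If all their level-$k$ accounts are open at the end of $J$, they were open throughout $J$. Every cut has $\boldsymbol c^{\mathsf T}\boldsymbol v\ge1$, so $\sum_iv_iC_i\ge N_J$. Otherwise one of their counters equals $n$, and (1) gives $2^{n-2}\ge N_J$. In both cases,
$$(1-\eta)N_J\le m+(1+\eta)(1+\kappa)\beta\,\boldsymbol v^{\mathsf T}\boldsymbol L_J.$$
Since $\frac{1-\eta}{(1+\eta)(1+\kappa)}\ge1-2\eta-\kappa\ge1-2\kappa$, we obtain
$$N_J\le\beta\,\boldsymbol v^{\mathsf T}\boldsymbol L_J+2\kappa N_J+m.$$
Finally, $\kappa N_J\le\kappa\tau_k=B$ and $m\le B$. □

It remains to cover an arbitrary interval by few blocks.

**Lemma 6.** *For every interval $I$, there is a random variable $X_I\ge0$ such that*
$$(1-3\theta)N_I\le\beta L_I^*+(3K+4)B+X_I,\qquad \mathbb E[X_I]\le\delta\big(\mathbb E[N_I]+\tau_K\big).$$
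*Moreover, $X_I=0$ if all blocks are good.*

*Proof.* If no tick of $I$ triggers a reset, then $N_I<B$ and we set $X_I=0$. Otherwise, one of the first $B$ ticks of $I$ does so, and we construct a *chain* of blocks. Its first member is the block of highest level started by the first resetting tick of $I$. Whenever a member is completed by a tick of $I$, the next member is the block of highest level started by that tick.

A member of level $k<K$ starts when the clock is an odd multiple of $\tau_k$. If completed, it ends at a multiple of $\tau_{k+1}$. Hence levels increase strictly until they reach $K$, and then remain at $K$. All members except the last are completed within $I$. The chain therefore has at most $K+N_I/\tau_K+1$ members, and their periods sum to at most $N_I+\tau_K$.

The steps of $I$ after its first resetting tick are partitioned into prefixes of the members. Let $X_I$ be the sum of the periods of the bad members. Apply Lemma 5 to the good members, with $\boldsymbol v$ attaining $L_I^*$. Since losses are nonnegative,
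$$N_I\le B+\beta L_I^*+3B\left(K+1+\frac{N_I}{\tau_K}\right)+X_I.$$
This is the first inequality, because $B/\tau_K=\theta$.

Whether a block belongs to the chain is determined when it starts. By Lemma 4, $\mathbb E[X_I]$ is at most $\delta$ times the expected sum of the periods of all members. This gives the second inequality. □

### 4.2 Proofs of the Main Results

We begin with the regret bounds.

*Proof of Theorem 1.* For (a), note that $N_I\le B|I|$, so all expectations are finite. Lemma 6 and $\delta\le\theta$ give
$$(1-4\theta)\,\mathbb E[N_I]\le\beta\,\mathbb E[L_I^*]+(3K+5)B. \tag{6}$$
Combining this with Lemma 3,
$$\mathbb E[\mathrm{Loss}_I]\le\frac{1+\theta}{1-4\theta}\Big(\beta\,\mathbb E[L_I^*]+(3K+5)B\Big)+B. \tag{7}$$
Since $\theta\le1/16$, we have $\frac{1+\theta}{1-4\theta}\le\min\{3/2,\,e^{7\theta}\}$. The coefficient of $\mathbb E[L_I^*]$ is therefore at most
$$\alpha e^{12\theta}\le\alpha e^{\varepsilon/2}\le(1+\varepsilon)\alpha,$$
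where the last step uses $\varepsilon\le2$. The additive term is at most $\frac32(3K+5)B+B\le7KB$, because $K\ge4$. This proves (a).

For (b), Lemma 2 shows that at most $(K+1)(T+1)\le4KT$ blocks start during the game. By Lemma 4, the expected number of bad blocks is at most $4KT\delta$. Thus all blocks are good with probability at least $1-4KT\delta$. On this event, $X_I=0$ for every $I$. Then (6) and (7) hold for all intervals without expectations, and the same calculation applies.

For the parameter choices, we have $K=O(\log(4/\varepsilon))$ and $n=O(\log(d\Lambda/\varepsilon))$. Hence
$$A=O\!\left(\frac d\varepsilon\,\Lambda\,\log^2\frac4\varepsilon\,\log\frac{d\Lambda}\varepsilon\right).$$
Using $n=O(d\Lambda/\varepsilon)$ and $\Lambda e^{-\Lambda/8}=O(1)$, we also get $\delta=O(d^2e^{-\Lambda/8}/\varepsilon)$. Taking $\Lambda$ to be a sufficiently large constant multiple of $\log(4d/\varepsilon)$, rounded up, ensures $\delta\le\theta$. A sufficiently large multiple of $\log(4dT/(\varepsilon\rho))$ ensures $4KT\delta\le\rho$. These choices give the stated bounds on $A$. □

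*Proof of Corollary 1.* Summing Theorem 1(b) over the segments gives the displayed inequality. Given an FPTAS, run Algorithm 1 with accuracy $\varepsilon/4$ and $\alpha=1+\varepsilon/4$, and use $(1+\varepsilon/4)^2\le1+\varepsilon$. Against a sequence with at most $s$ segments and loss at most $L$, the ordinary regret is then at most $\varepsilon L+\widetilde O(sd/\varepsilon)$. Choose $\varepsilon=\min\{1,\sqrt{sd/L}\}$. □

We next count oracle calls.

*Proof of Theorem 2.* By Lemma 2, a round runs Algorithm 2 at most $B+1$ times. Together with Lemma 1, this gives the per-round bounds.

Let $N=N_{[1,T]}$. Consider the steps between two consecutive runs of Algorithm 2, and suppose they contain no reset and no halving. The set of open accounts is then unchanged. By (3), a tick changes the logarithm of each positive $y_{k,i}$ by at most $1/\Lambda$. A play changes it by at most $\boldsymbol V_t^{\mathsf T}\boldsymbol\ell_t/\Lambda$. Since the stored answer became invalid, Lemma 1 implies that the number of ticks plus the loss in these steps exceeds $\theta\Lambda$.

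There are at most $N/B$ resetting ticks and at most $K+1+2N/B$ blocks. Each block has at most $dn$ halvings at its own level. Lemma 3 bounds the total loss by $2N+B$. The number of runs is therefore at most
$$1+\frac NB+dn\left(K+1+\frac{2N}B\right)+\frac{3N+B}{\theta\Lambda}\le\frac{4N+2B}{\theta\Lambda},$$
where we used $3dn/B\le1/(\theta\Lambda)$ and $1+dn(K+1)\le B/(\theta\Lambda)$.

Each run makes at most $Q$ calls, and (6) gives $\mathbb E[N]=O(\alpha\,\mathbb E[L^*_{[1,T]}]+KB)$. The claimed bound follows because $QKB/(\theta\Lambda)=\widetilde O(d^2/\varepsilon^4)$.

For the last assertion, use $L^*_{[1,T]}\le mT$ and take $\Lambda=\lceil C\alpha md\log(2d)/\varepsilon^3\rceil$ for a sufficiently large absolute constant $C$. This choice also ensures $\Lambda\ge4$ and $\delta\le\theta$. □

The lower bound adapts the hidden-interval argument of Daniely et al. [2] to scaled regret.

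*Proof of Theorem 3.* First give one uniformly random arm loss $0$ in all rounds, and give the other arms loss $1$. Until it plays that arm, the algorithm observes only ones. It therefore finds the arm within $t$ rounds with probability at most $t/d$. Its expected loss on $[1,d]$ is at least $\sum_{t=1}^d(1-t/d)=(d-1)/2$, while the best loss is $0$. Some fixed choice of the arm attains this bound. This settles the case $\varepsilon\ge1/48$.

Now let $\varepsilon<1/48$. Give arm $1$ loss $1/2$ and the other arms loss $1$ in every round. Let $M$ be the expected number of plays of arms other than $1$. The expected scaled regret on $[1,T]$ is $(M-\varepsilon T)/2$. If $M>3\varepsilon T$, this exceeds $\varepsilon T\ge d/\varepsilon$, and we are done.

Otherwise let $w=\lfloor(d-1)/(12\varepsilon)\rfloor$, so that $(d-1)/(24\varepsilon)\le w\le T$. There are at least $T/(2w)$ disjoint intervals of length $w$. For one such interval $I$ and some arm $i\ne1$, the expected number of plays of $i$ in $I$ is at most
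$$\frac{3\varepsilon T}{(d-1)T/(2w)}\le\frac12.$$
Thus, with probability at least $1/2$, arm $i$ is not played in $I$.

Change the loss of arm $i$ to $0$ on $I$. Every run that avoided $i$ in $I$ is unaffected and pays at least $w/2$ there. The best loss on $I$ is now $0$. Hence $\mathbb E[R_I^{1+\varepsilon}]\ge w/4\ge(d-1)/(96\varepsilon)$. □

### 4.3 Discussions

The hierarchy of levels is what gives the linear dependence on $1/\varepsilon$. With level $K$ alone, the analysis would have to wait up to $\tau_K=\widetilde O(d/\varepsilon^2)$ ticks for a reset. With level $0$ alone, it would lose a constant factor in the ratio. The chain in Lemma 6 passes from fast levels to accurate ones at cost $O(B)$ per level.

The proof uses the feasibility of a comparator $\boldsymbol v$ only through $\boldsymbol c^{\mathsf T}\boldsymbol v\ge1$ for cuts applied during $I$. Consequently, the adversary may also choose a new nonempty action set $\mathcal S_t$ at the start of each round and supply its oracle. If the player discards its stored answer each round, the same proof gives Theorem 1 against all actions in $\bigcap_{t\in I}\mathcal S_t$.

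The results have two limits. First, Theorem 3 matches the dependence on $\varepsilon$ when $\alpha\le1+O(\varepsilon)$, which covers exact oracles and FPTASs. For a fixed $\alpha>1$, it shows only that the dependence on $d$ is necessary. Second, with the smallest admissible $\Lambda$, our bound on the number of oracle calls can exceed the $(d+1)T$ of [1], although the required oracle accuracy no longer depends on $T$. The larger choice of $\Lambda$ in Theorem 2 improves both the regret and the number of calls for fixed $\varepsilon$ and large $T$.

## 5 Conclusion and Future Work

We showed that any $\alpha$-approximation algorithm yields a semi-bandit algorithm with $(1+\varepsilon)\alpha$-scaled regret $\widetilde O(d/\varepsilon)$ on every interval. For problems with an FPTAS, this is optimal up to logarithmic factors.

It remains open to determine the exact logarithmic factors and to reach $\widetilde O(d/\varepsilon)$ with one oracle call per round. It would also be interesting to know which interval guarantees are possible when only the total loss of the played action is observed.
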